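# Simpson's Paradox Can Be Almost Certain in Path Diagrams with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña showed that conditioning never reverses the sign of a partial covariance in a singly-connected path diagram. We determine how much of this survives in other acyclic diagrams, when the edge parameters have fixed magnitudes and independent fair signs. If the diagram has $r$ independent undirected cycles, then any two conditioning sets avoid a reversal with probability at least $2^{-r}$. This is optimal up to the constant in the exponent. We construct diagrams, with all coefficients $\pm2$ and all error variances 1, where adding one covariate to a nonempty conditioning set reverses the sign with probability $1-2^{-\Omega(r)}$. With tuned magnitudes and many covariates, even the marginal association can be reversed with probability at least $1-\varepsilon$, using $O(\varepsilon^{-10})$ nodes.

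## 1. Introduction

A path diagram depicts a linear structural equation model, with path coefficients on its directed edges and error covariances on its bidirected edges. Simpson's paradox occurs when the partial covariances $\sigma_{XY\cdot U}$ and $\sigma_{XY\cdot V}$ for two conditioning sets have opposite signs. Peña (2020a) proved that this is impossible if the diagram is singly-connected. One undirected cycle already makes it possible, so beyond that class it is natural to ask how likely it is. We give the edges independent fair signs, as any independent sign-symmetric prior does. Two competing paths then reinforce each other as often as they oppose each other, and one might expect a reversal to have probability at most $1/2$. We show that this is false. The probability is never 1, but its supremum over diagrams with $r$ independent cycles is $1-2^{-\Theta(r)}$. The same rate holds with $r$ replaced by the number of nodes, or by the number of nodes that must be deleted to destroy all cycles.

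The closest earlier works give conditions that exclude the paradox. Peña (2020a, Section 5) treats singly-connected diagrams, and credits Ong with a special case. Peña (2020b) treats certain diagrams whose open paths are collider-free and share a subpath. Cox and Wermuth (2003) give a condition for general distributions. In the other direction, Pearl (2014) describes a "Simpson's machine" that reverses the sign repeatedly as covariates are added, for suitably chosen parameters. Pavlides and Perlman (2009) report that the paradox has probability $1/60$ in a uniformly random $2\times2\times2$ table, and Kock (2015) estimates its frequency in path models by simulation. We know of no earlier bound on its probability in arbitrary diagrams, and of no earlier diagram in which random signs make it almost certain. Our bound rests on a sign rule related to the cancellation-free expansion of covariance minors by Draisma, Sullivant and Talaska (2013). Their result concerns one minor at a time, whereas we must compare different conditioning sets.

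Section 2 defines the model and gives the bound. Section 3 matches its rate with a single added covariate. Section 4 reverses the marginal association, and Section 5 discusses what remains open. Appendix A contains the proofs.

## 2. Diagrams with Random Signs

Throughout, diagrams have no directed cycles and errors are jointly normal with mean zero. We fix the error variances and a positive *magnitude* for each edge. The parameter of an edge $e$ is its magnitude times a sign $s_e$, and the signs are independent and uniform on $\{-1,1\}$. We assume that the error covariance matrix is positive definite for every choice of signs. If it is so for one choice, then this is automatic when the diagram has no bidirected edges or is singly-connected.

Let $X\neq Y$ be nodes, and let $U$ and $V$ be sets containing neither. The *reversal probability* is
$$p(U,V)=\Pr(\sigma_{XY\cdot U}\,\sigma_{XY\cdot V}<0).$$
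The regression coefficient $\beta_{YX\cdot Z}=\sigma_{XY\cdot Z}/\sigma^2_{X\cdot Z}$ has the sign of $\sigma_{XY\cdot Z}$, so it gives the same probability.

We use two measures of distance from being singly-connected. Both refer to the underlying undirected multigraph.

- The *cycle rank* $r$ is the number of edges outside a spanning forest.
- The *cutset number* $f$ is the least number of nodes whose deletion leaves a forest.

**Theorem 1.** *For every diagram and parameters as above, and all $X,Y,U,V$,*
$$1-p(U,V)\;\ge\;\max\Big\{2^{-r},\ \tfrac14e^{-16f}\Big\}.$$

For $r=0$, the theorem says that no choice of signs gives a reversal, which is Peña's conclusion. By conditioning on the magnitudes, the bound extends to independent path coefficients with any symmetric distributions, such as centered normal ones. The bound $2^{-r}$ is attained for $r=1$ and $r=2$, as the following example shows.

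**Example 2.** Consider $X\to Y$ together with $X\to Z\leftarrow Y$. Let the error variances and the magnitude of $X\to Y$ be 1, and let the other magnitudes be 2. Then $\sigma_{XY}=\lambda_{XY}$, while $\sigma_{XY\cdot Z}$ has the sign of $\lambda_{XY}-\lambda_{XZ}\lambda_{YZ}$. Hence $r=1$ and $p(\emptyset,\{Z\})=1/2$.

Now let $X,B_1,B_2$ be parentless, and let
$$M=X+B_2+\xi,\qquad Y=M+B_1+\xi,\qquad Z_1=B_1-2sM+\xi,\qquad Z_2=B_2-\tfrac12s'Y+\xi.$$
Here and below, each $\xi$ is a separate independent error of variance 1. We have $r=2$. By negating variables, every choice of signs reduces to this form, with $s,s'$ independent and uniform. Clearly $\beta_{YX}=1$.

As the variances of $B_1$ and $B_2$ grow, $\beta_{YX\cdot Z_1Z_2}$ tends to the value of $Y$ that solves the four equations with $X=1$, $Z_1=Z_2=0$ and no errors. This value is
$$\frac{1+2s}{1-s'(1+2s)/2}\in\Big\{-6,\ \frac65,\ -\frac23,\ -2\Big\}.$$
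So $p(\emptyset,\{Z_1,Z_2\})=3/4$ when those variances are large.

## 3. Reversal by One Covariate

The next theorem shows that the exponential decay in Theorem 1 cannot be avoided.

**Theorem 3.** *For every $N\ge1$, there is a diagram without bidirected edges that has $8N+2$ nodes, $r=5N-1$ and $f\le2N$, together with magnitudes, error variances, a nonempty set $U$ and a node $W$, such that*
$$p(U,U\cup\{W\})\ge1-(7/8)^N.$$

The diagram consists of a chain $X=M_0\to\cdots\to M_N=Y$, a block of seven nodes attached to each edge of the chain, and the node $W$. Block $i$ has parentless nodes $A_i,B_i,C_i$ of variance $\delta^{-3}$. The other equations are
$$
\begin{aligned}
M_0&=\xi, & M_i&=\pm\eta M_{i-1}+\xi,\\
E_{i1}&=\pm A_i\pm C_i\pm M_{i-1}+\xi, & E_{i2}&=\pm B_i\pm C_i\pm M_i+\xi,\\
E_{i3}&=\pm A_i\pm B_i+\xi, & E_{i4}&=\pm2A_i\pm2B_i\pm(4+\delta)C_i+\xi,\\
W&=\sum_{i=1}^N\pm\,\delta z^iC_i+\xi.
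\end{aligned}\tag{1}
$$
The set $U$ consists of all the nodes $E_{ij}$. The constants $\eta$ and $\delta$ are small, and $z$ is large.

The idea is that each block tests its own signs. With probability $1/8$, its four observations almost fail to constrain one direction of $(A_i,B_i,C_i)$, and then $C_i$ has a very large variance given $U$. The same signs ensure that conditioning on $C_i$ reverses the dependence between $M_{i-1}$ and $M_i$. Given $U$, the variable $W$ is essentially a measurement of $C_k$, where $k$ is the last block that passes its test. So conditioning on $W$ reverses exactly one link of the chain, provided that some block passes.

**Corollary 4.** *Let $q(k)$ be the infimum of $1-p(U,V)$ over all diagrams of size at most $k$, all parameters as in Section 2, and all $X,Y,U,V$. Then $q(k)=2^{-\Theta(k)}$ as $k\to\infty$, whether size means cycle rank, cutset number or number of nodes. The same holds if $V$ must be $U$ plus one node.*

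The magnitudes in (1) are tuned. At the price of more nodes, all the tuning can be moved into the graph.

**Corollary 5.** *For every $N\ge1$, there is a diagram without bidirected edges that has $r=6N-1$ and $f\le2N$, together with a nonempty set $U$ and a node $W$, with the following property. If all error variances are 1 and the path coefficients are independent and uniform on $\{-2,2\}$, then $p(U,U\cup\{W\})\ge1-(7/8)^N$.*

## 4. Reversal of the Marginal Association

The classical form of the paradox has $U=\emptyset$. It can also be almost certain. In fact, we can prescribe the relative size of the regression coefficient along a whole sequence of adjustments.

**Theorem 6.** *Let $0<\varepsilon<1$, and let $c_1,\dots,c_m$ be real numbers. There is a diagram without bidirected edges that has $O(m\varepsilon^{-10})$ nodes, together with magnitudes, error variances and sets $Z_1\subset\dots\subset Z_m$, such that with probability at least $1-\varepsilon$,*
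$$\beta_{YX}\ne0\qquad\text{and}\qquad\Big|\frac{\beta_{YX\cdot Z_j}}{\beta_{YX}}-c_j\Big|<\varepsilon\quad\text{for all }j.$$
*Moreover, $X$ has no parents, and each node in $Z_m$ is a leaf whose only neighbor is a mediator between $X$ and $Y$.*

Taking $m=1$ and $c_1=-1$ gives $p(\emptyset,Z_1)\ge1-\varepsilon$. Since $X$ has no parents, $\beta_{YX}$ is the causal effect, and adjustment returns approximately its negative. Taking $c_j=(-1)^j$ gives a Simpson's machine that works for almost every choice of signs. The covariates are merely noisy measurements of mediators. In a singly-connected diagram, Peña's factorization shows that such covariates only multiply the covariance by positive variance ratios.

**Example 7.** Consider the diamond $X\to A\to Y$, $X\to B\to Y$, whose two paths have magnitudes $1+\delta$ and $1$. Suppose that conditioning on a child of $A$ deflates the first magnitude to $1-\delta$. If the paths have equal signs, then the regression coefficient is about $\pm2$ before and after conditioning. If they have opposite signs, then it changes from $\pm\delta$ to $\mp\delta$, and we call the diamond *defective*.

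In a network of such diamonds, the routes with the fewest defects dominate. We prove Theorem 6 by building a network in which this smallest number of defects is almost always exactly one.

## 5. Discussion

The absence of Simpson's paradox in singly-connected diagrams is the case $r=0$ of a bound that holds for all acyclic diagrams with random signs. That bound decays exponentially with the number of cycles, and no better rate is possible. In particular, independence and sign symmetry of the coefficients do not keep the reversal probability below any constant smaller than 1.

Three questions remain open. First, the constants in the exponents of Theorems 1 and 3 differ. Second, for $U=\emptyset$ our failure probability is only polynomially small, and we use many covariates. We do not know whether either restriction is necessary. Third, our constructions rely on near cancellations. They survive small perturbations of the magnitudes, but the tolerance shrinks as the reversal probability approaches 1. So we do not know how large this probability can be for independent standard normal coefficients.

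## Appendix A: Proofs of Sections 2–4

For a set of edges $F$, write $s^F=\prod_{e\in F}s_e$. Let $K$ be the inverse covariance matrix of all the variables. For a set $Z$ with complement $S$, where $X,Y\in S$, define
$$Q_Z=\sigma_{XY\cdot Z}\,\det K_{SS}.$$
Then $Q_Z$ has the sign of $\sigma_{XY\cdot Z}$. The first lemma uses the standard device of superimposing two matchings in a product of determinants.

**Lemma 8.** *Consider a diagram without bidirected edges, and fix $X$ and $Y$. There are signs $\chi(F)$, not depending on $Z$, such that for every $Z$,*
$$Q_Z=\sum_F\chi(F)\,c_{Z,F}\,s^F,$$
*where the numbers $c_{Z,F}\ge0$ do not depend on $s$. Moreover, $c_{Z,F}=0$ if some node meets more than four edges of $F$.*

*Proof.* Let $\omega_v$ be the error variance of $v$. Define a matrix $D$ by $D_{vv}=1$, $D_{vu}=-\lambda_{uv}$ if $u\to v$, and $D_{vu}=0$ otherwise. Let $d_v$ be row $v$ of $D$ restricted to $S$, written as a column. Then $K_{SS}=\sum_vd_vd_v^T/\omega_v$ and $\sigma_{XY\cdot Z}=((K_{SS})^{-1})_{XY}$.

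By the matrix determinant lemma, $Q_Z$ is the coefficient of $\tau$ in $\det(K_{SS}+\tau e_Xe_Y^T)$, where $e_X,e_Y$ are unit vectors. Give the last rank-one term the index $*$. The Cauchy–Binet formula, followed by expansion of both determinants, gives
$$Q_Z=\sum_{R}\sum_{\varphi,\psi}\operatorname{sgn}(\psi\varphi^{-1})\prod_{v\in R}\frac{D_{v\varphi(v)}D_{v\psi(v)}}{\omega_v}.$$
Here $R$ ranges over the sets of $|S|-1$ nodes of the diagram, and $\varphi,\psi$ range over the bijections $R\cup\{*\}\to S$ with $\varphi(*)=X$ and $\psi(*)=Y$.

Consider a nonzero term. For $v\in R$, each of $\varphi(v)$ and $\psi(v)$ is $v$ or a parent of $v$. Let $F$ consist of the edges $u\to v$ with $v\in R$ such that exactly one of $\varphi(v),\psi(v)$ equals $u$. Every other path coefficient in the term appears squared. So the term is a positive constant times
$$\operatorname{sgn}(\psi\varphi^{-1})\,(-1)^{|F|}s^F.$$
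At most two edges of $F$ enter any node. At most two leave it, because $\varphi$ and $\psi$ are injective.

It remains to show that $F$ determines $\operatorname{sgn}(\psi\varphi^{-1})$. Define an undirected graph $\Gamma_F$ on all $n$ nodes as follows.

- Join $X$ and $Y$.
- If $u\to v$ is the only edge of $F$ entering $v$, join $u$ and $v$.
- If two edges $u\to v$ and $u'\to v$ of $F$ enter $v$, join $u$ and $u'$.

The joined pairs are exactly the pairs $\{\varphi(v),\psi(v)\}$ with $v\in R\cup\{*\}$ and $\varphi(v)\ne\psi(v)$. Extend the permutation $\psi\varphi^{-1}$ by the identity on $Z$. Its cycles are then the connected components of $\Gamma_F$. If there are $\kappa$ components, its sign is $(-1)^{n-\kappa}$, which depends only on $F$, $X$ and $Y$. ∎

The next lemma is the known decomposition of a generalized diagonally dominant matrix into terms supported on two coordinates (Boman et al., 2005).

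**Lemma 9.** *It suffices to prove Theorem 1 for diagrams without bidirected edges.*

*Proof.* Let $\Omega=(\omega_{uv})$ be the error covariance matrix when every bidirected edge is negative. It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative (Berman and Plemmons, 1994, Chapter 6). Hence $t=\Omega^{-1}\mathbf 1$ has positive entries, and
$$\omega_{uu}=\frac1{t_u}+\sum_{v\ne u}|\omega_{uv}|\frac{t_v}{t_u}.$$
Replace each edge $u\leftrightarrow v$ by $u\leftarrow L\to v$, where $L$ is a new node of variance 1. Give the two new edges the magnitudes $(|\omega_{uv}|t_v/t_u)^{1/2}$ and $(|\omega_{uv}|t_u/t_v)^{1/2}$, respectively. Give each old node $u$ the error variance $1/t_u$.

The old nodes then follow the original model, with the sign of $u\leftrightarrow v$ equal to the product of the two new signs. These products are independent and uniform. Subdividing edges changes neither $r$ nor $f$. ∎

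*Proof of Theorem 1.* By Lemma 9, assume that there are no bidirected edges. The functions $s^F$ are orthonormal, so Lemma 8 gives
$$\mathbb E[Q_UQ_V]=\sum_Fc_{U,F}\,c_{V,F}\ge0.$$

Choose $f$ nodes whose deletion leaves a forest, and extend that forest to a spanning forest $\mathcal T$ of the diagram. Negating a variable negates the signs of all its edges and leaves $Q_UQ_V$ unchanged. By such operations, chosen as a function of the signs on $\mathcal T$ only, we can make all the signs on $\mathcal T$ positive. The other $r$ signs remain independent and uniform. Thus $Q_UQ_V$ has the same distribution as the function $h$ of those $r$ signs obtained by setting $s_e=1$ on $\mathcal T$.

Since $\mathbb Eh\ge0$, at least one of the $2^r$ values of $h$ is nonnegative. This proves the first bound.

Every edge outside $\mathcal T$ meets one of the $f$ chosen nodes. By the last claim of Lemma 8, $h$ therefore has degree at most $8f$. A nonconstant real polynomial $h$ of degree at most $d$ in independent uniform signs satisfies $\Pr(h>\mathbb Eh)\ge\frac14e^{-2d}$ (O'Donnell, 2014, Theorem 9.24). If $h$ is constant, then $h\ge0$ everywhere. This proves the second bound. ∎

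*Proof of Theorem 3.* The diagram (1) is connected and has $8N+2$ nodes and $13N$ edges, so $r=5N-1$. Deleting all the nodes $A_i$ and $C_i$ leaves a forest, so $f\le2N$.

*Step 1: Active blocks.* At $\delta=0$, the coefficients of $(A_i,B_i,C_i)$ in $E_{i1},\dots,E_{i4}$ form the matrix
$$\begin{pmatrix}\pm1&0&\pm1\\0&\pm1&\pm1\\\pm1&\pm1&0\\\pm2&\pm2&\pm4\end{pmatrix}.$$
Call block $i$ *active* if this matrix has a nonzero kernel. The kernel of the first two rows is spanned by a vector $(\pm1,\pm1,1)$. The third row annihilates that vector with probability $1/2$, and the fourth does so with probability $1/4$. So the blocks are active independently with probability $1/8$. It suffices to choose $\eta,z,\delta$ so that every choice of signs with an active block gives a reversal. Fix such a choice of signs.

*Step 2: The limit $\delta\to0$.* Given $U=0$, the variables $M_i,A_i,B_i,C_i$ have a density proportional to $e^{-\Phi/2}$, where
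$$\Phi=M_0^2+\sum_{i=1}^N(M_i\mp\eta M_{i-1})^2+\sum_{i=1}^N\Phi_i.$$
Here $\Phi_i$ is $\delta^3(A_i^2+B_i^2+C_i^2)$ plus the sum of the squared right-hand sides of $E_{i1},\dots,E_{i4}$, without their errors.

In an inactive block, we keep the coordinates $A_i,B_i,C_i$. Then $\Phi_i$ converges as $\delta\to0$. When $M_{i-1}=M_i=0$, the limit is positive definite in these three coordinates.

In an active block, we negate $A_i$ or $B_i$ if necessary so that the kernel contains $(1,1,1)$. We then use the coordinates
$$p_i=A_i-C_i,\qquad q_i=B_i-C_i,\qquad g_i=\delta C_i.$$
The term $\delta^3(A_i^2+B_i^2+C_i^2)$ has coefficients $O(\delta)$ in these coordinates. So, for some signs $a_i$ and $b_i$, the form $\Phi_i$ converges to
$$(p_i-a_iM_{i-1})^2+(q_i-b_iM_i)^2+(p_i-q_i)^2+(2p_i+2q_i-g_i)^2.\tag{2}$$

The limit of $\Phi$ is positive definite: If it vanishes, then all the $M_i$ vanish, and then so do the coordinates of every block. Hence the conditional covariance matrix converges to that of a nondegenerate normal distribution, whose covariances we denote by $\sigma^0$. For an inactive block, the conditional variance of $\delta C_i$ tends to zero. Therefore,
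$$\sigma_{XY\cdot U}\to\sigma^0_{XY},\qquad\sigma_{XY\cdot UW}\to\sigma^0_{XY\cdot W_0},\qquad\text{where }W_0=\sum_{i\text{ active}}\pm z^ig_i+\xi.\tag{3}$$

*Step 3: Conditioning on one $g_k$.* Marginalizing normal variables amounts to minimizing the quadratic form over them. So, in the limit distribution, $(M_0,\dots,M_N)$ has a tridiagonal inverse covariance matrix $J$ with
$$J_{i-1,i}=\mp\eta+\theta_i,$$
where $\theta_i$ depends only on the signs in block $i$. By Cramer's rule,
$$\sigma^0_{XY}=\frac{(-1)^N}{\det J}\prod_{i=1}^NJ_{i-1,i}.\tag{4}$$
The numbers $\theta_i$ have finitely many possible values. Fix $\eta\in(0,1/9)$ different from all their absolute values. Then $\sigma^0_{XY}\ne0$.

Let block $k$ be active. Minimizing (2) over $p_k,q_k,g_k$ gives $(a_kM_{k-1}-b_kM_k)^2/3$, and thus
$$\theta_k=-a_kb_k/3.$$
If we condition on $g_k=0$ instead, the part of (2) that is quadratic in $(p_k,q_k)$ has the matrix $\left(\begin{smallmatrix}6&3\\3&6\end{smallmatrix}\right)$. The off-diagonal entry of its inverse is $-1/9$. Minimizing over $p_k,q_k$ now gives
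$$\theta_k=+a_kb_k/9.$$
The other $\theta_i$ do not change. Since $\eta<1/9$, exactly one factor in the product (4) changes sign, while the determinant remains positive. Hence
$$\sigma^0_{XY}\,\sigma^0_{XY\cdot g_k}<0.$$

*Step 4: Choice of $z$ and $\delta$.* Let $k$ be the largest active index. The distribution of $X$, $Y$ and the $g_i$ in the limit does not depend on $z$, and $z^{-k}W_0\to\pm g_k$ in mean square as $z\to\infty$. So $\sigma^0_{XY\cdot W_0}\to\sigma^0_{XY\cdot g_k}$.

There are finitely many choices of signs. Thus every sufficiently large $z$ gives $\sigma^0_{XY}\,\sigma^0_{XY\cdot W_0}<0$ for all the choices with an active block. Fix such a $z$. By (3), every sufficiently small $\delta$ then gives $\sigma_{XY\cdot U}\,\sigma_{XY\cdot UW}<0$ for all of them. ∎

*Proof of Corollary 4.* The lower bounds follow from Theorem 1, since $f$ is at most the number of nodes. For the upper bounds, apply Theorem 3 with $N=\lfloor(k+1)/5\rfloor$, $N=\lfloor k/2\rfloor$ and $N=\lfloor(k-2)/8\rfloor$, respectively. ∎

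*Proof of Corollary 5.* In (1), temporarily replace each edge $C_i\to E_{i4}$ by two parallel edges of magnitudes $4$ and $\delta$. This adds $N$ to the cycle rank, and deleting the nodes $A_i,C_i$ still leaves a forest. The total coefficient is now $\pm(4\pm\delta)$. The proof of Theorem 3 applies with $g_i=\pm\delta C_i$. That proof allows $\eta$, $z$ and $\delta$ to be integer powers of 2, so we may assume that all magnitudes are.

Number the nodes in a topological order, and multiply the $j$-th variable by $2^{bj}$ for a large integer $b$. This preserves reversals, and each edge $e$ now has magnitude $2^{n_e}$ for an integer $n_e\ge2$. Let $\omega_v$ be the resulting error variances.

Replace each edge $e$ by a directed path of $n_e$ edges, which also removes the parallel edges. Give each old node $v$ a further $\lceil T\omega_v/4\rceil$ parents, each with no other neighbor. Finally, set all magnitudes to 2 and all error variances to 1. These operations change neither $r$ nor $f$.

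The old nodes follow the previous model, except that their independent errors have variances $T\omega_v+O(1)$. The sign of $e$ is the product of the signs on its path, so these signs are independent and uniform. Divide the variables by $\sqrt T$ and take $T$ large. The finitely many strict inequalities that express the reversals are preserved. ∎

We turn to Theorem 6. Peña's factorization shows that conditioning on a child of a mediator deflates a path by a positive factor. The next lemma reproduces this effect, in a limit, on many paths at once.

**Lemma 10.** *Consider a diagram without bidirected edges, with fixed coefficients, in which $X$ has no parents. Let the $j$-th node in a topological order have error variance $T^j$. Attach new leaf children to nodes other than $X$ and $Y$, each with the same error variance as its parent. Let $Z$ be a set of such leaves, and let $\gamma_v$ be the sum of the squared coefficients of the edges from $v$ to $Z$. Then*
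$$\lim_{T\to\infty}\beta_{YX\cdot Z}=\sum_\pi\ \prod_{e\in\pi}\lambda_e\prod_{v\in\pi}\frac1{1+\gamma_v},$$
*where $\pi$ ranges over the directed paths from $X$ to $Y$.*

*Proof.* The new leaves outside $Z$ can be deleted. Let $x$ be the conditional mean of the original nodes given $X=1$ and $Z=0$, so that $x_Y=\beta_{YX\cdot Z}$. Put $\rho_v=x_v-\sum_{u\to v}\lambda_{uv}x_u$. The vector $x$ minimizes $\sum_{v\ne X}(\rho_v^2+\gamma_vx_v^2)/\omega_v$ subject to $x_X=1$. Thus, for $v\ne X$,
$$\rho_v+\gamma_vx_v=\sum_{v\to w}\frac{\omega_v}{\omega_w}\lambda_{vw}\rho_w,$$
where $w$ ranges over the original children of $v$. Each ratio $\omega_v/\omega_w$ tends to zero. So this linear system converges to
$$(1+\gamma_v)x_v=\sum_{u\to v}\lambda_{uv}x_u.$$
The limit system is triangular and invertible, so the solutions converge. Solving it gives the stated sum. ∎

**Lemma 11.** *For every $0<\varepsilon<1$, there is a directed acyclic graph $H$ with $O(\varepsilon^{-10})$ edges, every node of which lies on a directed path from $X$ to $Y$, with the following property. If the edges are defective independently with probability $1/2$, then with probability at least $1-\varepsilon$ the least number of defective edges on a directed path from $X$ to $Y$ is exactly one.*

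*Proof.* Let $L\ge2$ be an integer, and let $w=2^\ell$ be the least power of 2 with $w\ge2L^3$. A *cell* has layers $0,\dots,L$. Layer $0$ is $\{X\}$, layer $L$ is $\{Y\}$, and the other layers have $w$ nodes each. Every pair of nodes in consecutive layers is joined by its own directed path of $\ell$ edges, called a *link*.

Call a link *clean* if it has no defective edge, and *marked* if only its first edge is defective. Each event has probability $1/w$. A cell has $w^{L-1}$ paths from $X$ to $Y$, each made of $L$ links. So it contains a path without defects with probability at most $1/w$.

Let $C$ count the paths of the cell that have one marked link and $L-1$ clean links. Then $\mathbb EC=L/w$. We bound the second moment. Condition on a given path $\pi$ being counted. Any other path leaves and rejoins $\pi$ in $j\ge1$ detours. There are at most $L^{2j}$ choices for the layers at which these detours start and end. Once they are chosen, let $d$ be the total number of links in the detours. There are at most $w^{d-j}$ choices for the nodes that the detours visit in the intermediate layers. The $d$ links are independent of the links of $\pi$, so each such path is counted with conditional probability at most $Lw^{-d}$. The conditional expected number of other counted paths is therefore at most
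$$L\sum_{j\ge1}\Big(\frac{L^2}{w}\Big)^j\le\frac{L}{2L-1}\le1.$$
Hence $\mathbb EC^2\le2\,\mathbb EC$, and the Cauchy–Schwarz inequality gives
$$\Pr(C>0)\ge\frac{(\mathbb EC)^2}{\mathbb EC^2}\ge\frac{L}{2w}.$$

Let $H$ consist of $k=\lceil(2w/L)\ln L\rceil$ cells that share only $X$ and $Y$. Some path has no defect with probability at most $k/w\le(2\ln L+1)/L$. No cell has a counted path with probability at most $e^{-kL/(2w)}\le1/L$. So the least number of defects is one, except with probability at most $(2\ln L+2)/L$.

This is at most $\varepsilon$ for some $L=O(\varepsilon^{-1}\log(2/\varepsilon))$. The number of edges is at most $kLw^2\ell=O(L^9\log^2L)=O(\varepsilon^{-10})$. ∎

*Proof of Theorem 6.* Take $H$ from Lemma 11. Replace each edge $e=(u\to v)$ by the two paths $u\to A_e\to v$ and $u\to B_e\to v$. The edges into $A_e$ and $B_e$ have magnitudes $1+\delta$ and $1$, respectively. Both edges into $v$ have magnitude $w_e$, to be chosen below. Let $a_e$ and $b_e$ be the products of the signs along the two paths, and call $e$ defective if $a_e\ne b_e$. These events are independent and have probability $1/2$.

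Put $c_0=1$. For $l=1,\dots,m$, choose positive numbers $\alpha_l,\alpha'_l$ with $\alpha'_l-\alpha_l=c_l-c_{l-1}$. For every $e$ and $l$, attach a leaf child to $A_e$ with magnitude $\sqrt{\delta\alpha_l}$, and one to $B_e$ with magnitude $\sqrt{\delta\alpha'_l}$. Let $Z_j$ consist of the leaves with $l\le j$, so that $Z_0=\emptyset$. The diagram has $O(m\varepsilon^{-10})$ nodes.

Choose the error variances as in Lemma 10. As $T\to\infty$, the coefficient $\beta_{YX\cdot Z_j}$ tends to $\sum_\pi\prod_{e\in\pi}t_{e,j}$. Here $\pi$ ranges over the directed paths from $X$ to $Y$ in $H$, and
$$t_{e,j}=w_e\left(\frac{a_e(1+\delta)}{1+\delta\sum_{l\le j}\alpha_l}+\frac{b_e}{1+\delta\sum_{l\le j}\alpha'_l}\right)=\begin{cases}a_ew_e\,(\delta c_j+O(\delta^2))&\text{if }e\text{ is defective},\\ a_ew_e\,(2+O(\delta))&\text{otherwise}.\end{cases}$$

With probability at least $1-\varepsilon$, the least number of defects on a path is one. For each choice of signs with this property, and for $j=0,\dots,m$,
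$$\lim_{T\to\infty}\beta_{YX\cdot Z_j}=\delta c_jP+O(\delta^2),\qquad P=\sum_{\pi\text{ with exactly one defect}}2^{|\pi|-1}\prod_{e\in\pi}a_ew_e.$$
Distinct paths give distinct monomials in the $w_e$, so $P$ is a nonzero polynomial. Only finitely many such polynomials occur, and we fix positive numbers $w_e$ at which none of them vanishes.

For small $\delta$, the limit for $j=0$ is then nonzero, and the ratio of the limit for $j$ to the limit for $0$ is within $\varepsilon/2$ of $c_j$. This holds for all $j$ and all the choices of signs under consideration. Fixing such a $\delta$ and taking $T$ sufficiently large completes the proof. ∎
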